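# A Short Proof of the Central Limit Theorem for Regression (Un)-Adjusted Rosenbaum's Rank-based Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a completely randomized experiment, a constant treatment effect can be estimated by inverting the Wilcoxon rank-sum test, applied either to the outcomes or to their least squares residuals. Ghosh, Deb, Karmakar and Sen proved that both estimators are asymptotically normal under the randomization distribution. We give one short proof for both, under the same condition on the potential outcomes and with ties allowed. Apart from the classical null limit of the Wilcoxon statistic, the proof uses only the first two moments of the treatment indicators. It bounds the regression adjusted statistic, on an entire half-line at once, by an unadjusted statistic evaluated at a single point. This makes fourth moments, conditional moments and the enumeration of index patterns unnecessary. We also recover the limit laws under local alternatives and the 0.864 efficiency bound.

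**Keywords:** Covariate adjustment, finite population asymptotics, Hodges-Lehmann estimator, randomization inference, Wilcoxon rank-sum statistic.

## 1 Introduction

Randomization inference, which goes back to Fisher (1935), regards the potential outcomes as fixed and draws all probability statements from the assignment of treatment. Finite population central limit theorems describe the difference-in-means estimator in this setting (Hájek, 1960; Li and Ding, 2017), but that estimator is unstable under heavy tails. Rosenbaum (1993, 2002) proposed rank-based alternatives, built from the statistic of Wilcoxon (1945) by the method of Hodges and Lehmann (1963).

The limiting distributions of these estimators were found by Ghosh, Deb, Karmakar and Sen (2022), henceforth GDKS. Their Theorems 2.2 and 3.3 treat the unadjusted and the regression adjusted estimator, respectively. Both proofs first obtain the limit law of the test statistic under local alternatives. In the unadjusted case, this involves the variance of a quadratic form in the treatment indicators, computed case by case according to how four indices overlap. In the adjusted case, each comparison between two residuals depends on the whole assignment. GDKS replace these comparisons by deterministic ones and control the error through fourth moments, conditional on one or two treatment indicators (their Lemmas D.11–D.13 and E.1). The revised paper (Ghosh et al., 2026) keeps the route through local alternatives. We know of no other proof.

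General results on quadratic permutation statistics have since appeared. Chen and Li (2026) compute the exact randomization variance of a pairwise comparison statistic from seven overlap patterns, and Zou et al. (2026) prove concentration inequalities by decoupling. These results concern a fixed array of comparisons, so they bear on the unadjusted step. We do not need them.

### 1.1 Summary of our contributions

We reprove both central limit theorems (Theorems 2.2 and 3.2 below). The proof rests on two observations.

First, a shift of order $N^{-1/2}$ reverses only $O(N^{3/2})$ comparisons. The Cauchy-Schwarz inequality then shows that its effect on the rank sum is deterministic up to $O_P(N^{5/4})$. This crude bound suffices because the rank sum fluctuates on the scale $N^{3/2}$ (Lemma A.1).

Second, the difference between a treated and a control residual is an affine function of the hypothesized effect. Its slope is close to $-1$ for all but $o_P(N^{3/2})$ pairs, and the exceptional pairs do not depend on the hypothesized effect. Discarding them once gives upper and lower bounds for the adjusted statistic on whole half-lines (Lemma A.2). These bounds locate the estimator directly. No limit theorem for the adjusted statistic is needed, and neither is its monotonicity.

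The complete proof is Appendix A together with Appendix B.1. Two short supplements give the local asymptotic normality results of GDKS (their Theorems 2.1 and 3.2) and their efficiency bound (their Theorem 2.4).

Several ingredients are borrowed. Writing the shifted statistic as the null statistic minus a count of close pairs is Proposition B.1 of GDKS. They also count pairs with unusual slopes, in their display (C.8), in order to control ties within the treated group. Our point is that this count disposes of the entire regression adjustment. The inversion step adapts Hodges and Lehmann (1963), and Lemma A.1 is a finite population form of the asymptotic linearity studied by Jurečková (1969).

## 2 Inference without regression adjustment

Of $N$ units, a uniformly random subset of size $m$ is treated and the other $n=N-m$ are controls. Let $Z\in\{0,1\}^N$ be the vector of treatment indicators. Throughout,

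$$\lambda_N:=m/N\to\lambda\in(0,1),\qquad \theta:=\lambda(1-\lambda).$$

The control potential outcomes form a fixed vector $b\in\mathbb R^N$. Unless stated otherwise the treatment has constant effect $\tau_0$, so we observe $Y=b+\tau_0Z$. Dependence on $N$ is usually suppressed.

For $v\in\mathbb R^N$, the Wilcoxon statistic with up-ranks is

$$t(Z,v):=\sum_{i=1}^N Z_i\sum_{j=1}^N 1\{v_j\le v_i\}.$$

The only limit theorem that we quote for the main proof is the following.

**Proposition 2.1** (Mann and Whitney, 1947). If $v\in\mathbb R^N$ is fixed and has distinct entries, then

$$N^{-3/2}\Big(\sum_{i,j}Z_i(1-Z_j)1\{v_i>v_j\}-\frac{mn}{2}\Big)\xrightarrow{d}\mathcal N(0,\theta/12).$$

### 2.1 Rosenbaum's estimator

Put $\mu:=\mathbb E\,t(Z,b)$. The unadjusted estimator is

$$\hat\tau^R:=\tfrac12\Big(\sup\{\tau:t(Z,Y-\tau Z)>\mu\}+\inf\{\tau:t(Z,Y-\tau Z)<\mu\}\Big).\tag{2.1}$$

Here and in (3.1), any value may be assigned when one of the two terms is infinite. We will see that this event has vanishing probability.

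### 2.2 Asymptotic distribution of $\hat\tau^R$

Write $I_{h,N}(x):=1\{x\ge0\}-1\{x\ge hN^{-1/2}\}$. The next condition is Assumption 1 of GDKS.

**Assumption 1.** There is $\mathcal I_b\in(0,\infty)$ such that, for every $h\in\mathbb R$,

$$N^{-3/2}\sum_{i,j}I_{h,N}(b_i-b_j)\to h\,\mathcal I_b.$$

**Theorem 2.1** (Local asymptotic normality). Let Assumption 1 hold and fix $h\in\mathbb R$. If the true effect is $\tau_0-hN^{-1/2}$, then

$$N^{-3/2}\Big(t(Z,Y-\tau_0Z)-\frac{m(N+1)}2\Big)\xrightarrow{d}\mathcal N(-h\theta\mathcal I_b,\ \theta/12).$$

**Theorem 2.2** (CLT for $\hat\tau^R$). Under Assumption 1,

$$\sqrt N(\hat\tau^R-\tau_0)\xrightarrow{d}\mathcal N\big(0,(12\theta\mathcal I_b^2)^{-1}\big).$$

Theorem 2.2 is proved in Appendix B.1. Its proof does not use Theorem 2.1, which is proved in Appendix B.2.

### 2.3 Efficiency of Rosenbaum's estimator

Let $\hat\tau_{\rm dm}$ be the difference-in-means estimator. Let $\mathrm{eff}(\hat\tau^R,\hat\tau_{\rm dm})$ be its limiting variance divided by that of $\hat\tau^R$. See Appendix B.3 for a proof of the next result.

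**Theorem 2.3** (Efficiency lower bound). Suppose that, for each $N$, the entries of $b$ are drawn i.i.d. from a fixed density $f$ with $\int f^2<\infty$, independently of $Z$. Then Assumption 1 holds almost surely with $\mathcal I_b=\int f^2$. Hence Theorem 2.2 holds conditionally on almost every realization of the outcomes. If $f$ also has finite variance $\sigma^2$, then

$$\mathrm{eff}(\hat\tau^R,\hat\tau_{\rm dm})=12\sigma^2\Big(\int f^2\Big)^2\ge\frac{108}{125}=0.864.$$

## 3 Inference with regression adjustment

Let $X$ be a fixed covariate matrix with $N$ rows whose column space contains the vector of ones, $\mathbf 1$. Let $P$ be the orthogonal projection onto this space and $p$ its rank. We assume $p=o(\sqrt N)$, which covers any fixed number of covariates. Define

$$e_\tau:=(I-P)(Y-\tau Z),\qquad \tilde b:=(I-P)b,\qquad \mu:=\mathbb E\,t(Z,\tilde b).$$

Each coordinate of $e_\tau$ is affine in $\tau$. Call $\tau$ a *crossing point* if two coordinates agree there without agreeing identically, and let $\mathcal C$ be the finite set of such points. The adjusted estimator is

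$$\hat\tau^R_{\rm adj}:=\tfrac12\Big(\sup\{\tau\notin\mathcal C:t(Z,e_\tau)>\mu\}+\inf\{\tau\notin\mathcal C:t(Z,e_\tau)<\mu\}\Big).\tag{3.1}$$

**Remark 3.1** (Monotonicity). GDKS let $\tau$ range over all of $\mathbb R$ and assume that $t(Z,e_\tau)$ is monotone in $\tau$. Under that assumption, each of their two sets is a half-line, the whole line, or empty. Deleting $\mathcal C$ then changes neither endpoint, so (3.1) is exactly their estimator. We do not assume monotonicity; see Appendix C.1.

**Remark 3.2** (The intercept). GDKS also take $\mathbf 1$ to lie in the column space of $X$; they invoke this in the proof of their Lemma E.1. Appendix C.2 shows that Theorem 3.2 can fail otherwise.

### 3.1 Asymptotic distribution of $\hat\tau^R_{\rm adj}$

The next condition is Assumption 2 of GDKS.

**Assumption 2.** There is $\mathcal J_b\in(0,\infty)$ such that, for every $h\in\mathbb R$,

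$$N^{-3/2}\sum_{i,j}I_{h,N}(\tilde b_i-\tilde b_j)\to h\,\mathcal J_b.$$

**Theorem 3.1** (Local asymptotic normality). Let Assumption 2 hold and fix $h\in\mathbb R$. If the true effect is $\tau_0-hN^{-1/2}$, then

$$N^{-3/2}\Big(t(Z,e_{\tau_0})-\frac{m(N+1)}2\Big)\xrightarrow{d}\mathcal N(-h\theta\mathcal J_b,\ \theta/12).$$

**Theorem 3.2** (CLT for $\hat\tau^R_{\rm adj}$). Under Assumption 2,

$$\sqrt N(\hat\tau^R_{\rm adj}-\tau_0)\xrightarrow{d}\mathcal N\big(0,(12\theta\mathcal J_b^2)^{-1}\big).$$

See Appendices B.2 and B.1, respectively, for the proofs.

**Remark 3.3** (The unadjusted case). Theorems 2.1 and 2.2 are the special case $X=\mathbf 1$. Indeed, centering a vector changes neither its ranks nor its pairwise differences. Moreover $t(Z,Y-\tau Z)$ is non-increasing in $\tau$, so (3.1) reduces to (2.1) by Remark 3.1.

## 4 Discussion

The proof explains why no moment or leverage condition on the covariates is needed. The fitted values from regressing the centered assignment on $X$ have expected squared norm at most $p$, whatever $X$ is. Refitting the regression at each hypothesized effect therefore changes the slopes of only $O_P(Np)$ pairs appreciably. The bounds of GDKS have the same dependence on $p$, so we do not claim the range $p=o(\sqrt N)$ as an improvement.

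We have not revisited their results on the breakdown point, on estimating standard errors, or on the gain from adjustment in a Gaussian linear model.

# Appendices A–C

Appendix A proves two lemmas, and Appendix B derives the theorems from them. Appendix C concerns the conventions of Section 3 and is not used in the proofs.

## A Main technical tools

Let $\xi:=Z-\lambda_N\mathbf 1$. The standard covariance formula for simple random sampling gives

$$\mathbb E\,\xi\xi^\top=\frac{mn}{N(N-1)}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{N}\Big)\preceq I.$$

Hence, for every fixed matrix $M$ with $N$ columns,

$$\mathbb E\|M\xi\|^2\le\|M\|_F^2:=\sum_{i,j}M_{ij}^2.\tag{A.1}$$

Let Assumption 2 hold. Put $d_{ij}:=\sqrt N(\tilde b_i-\tilde b_j)$ and $K(\varepsilon):=\#\{(i,j):|d_{ij}|\le\varepsilon\}$. For $\varepsilon>0$ we have $K(\varepsilon)\le2\,\#\{(i,j):0\le d_{ij}<2\varepsilon\}$. Therefore

$$\limsup_N N^{-3/2}K(\varepsilon)\le4\varepsilon\mathcal J_b,\qquad\text{and so}\qquad K(0)=o(N^{3/2}).\tag{A.2}$$

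We will compare the adjusted statistic $T$ with the unadjusted count $V$, where

$$T(h):=t(Z,e_{\tau_0+h/\sqrt N})-\mu,\qquad V(s):=\sum_{i,j}Z_i(1-Z_j)1\{d_{ij}\ge s\}-\frac{mn}2.$$

**Lemma A.1** (Linearity). We have $N^{-3/2}V(0)\xrightarrow{d}\mathcal N(0,\theta/12)$. Moreover, for each fixed $s$,

$$N^{-3/2}V(s)=N^{-3/2}V(0)-\theta\mathcal J_b\,s+o_P(1).$$

*Proof.* Breaking the ties in $\tilde b$ by index changes $V(0)$ by at most $K(0)$. The first claim thus follows from Proposition 2.1 and (A.2).

Let $A_{ij}:=1\{d_{ij}\ge0\}-1\{d_{ij}\ge s\}$ and $a:=\sum_{i,j}A_{ij}$. The nonzero entries of $A$ are all $1$ or all $-1$, so $\|A\|_F^2=|a|$. Since $\mathbf 1-Z=(1-\lambda_N)\mathbf 1-\xi$,

$$V(0)-V(s)=Z^\top A(\mathbf 1-Z)=\lambda_N(1-\lambda_N)\,a+(1-\lambda_N)\,\mathbf 1^\top A^\top\xi-Z^\top A\xi.$$

Both $\mathbf 1$ and $Z$ have norm at most $\sqrt N$. By the Cauchy-Schwarz inequality and (A.1),

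$$\mathbb E\big|V(0)-V(s)-\lambda_N(1-\lambda_N)a\big|\le\sqrt N\,\mathbb E\big(\|A^\top\xi\|+\|A\xi\|\big)\le2\sqrt{N|a|}.\tag{A.3}$$

Assumption 2 says that $N^{-3/2}a\to s\mathcal J_b$. The right side of (A.3) is therefore $O(N^{5/4})$, and the second claim follows. ∎

Let $\kappa(h)$ be the number of unordered pairs of distinct treated units whose residuals are tied at $\tau=\tau_0+h/\sqrt N$.

**Lemma A.2** (Bounds on half-lines). Fix $x\in\mathbb R$ and $\varepsilon>0$. There is a random variable $B=o_P(N^{3/2})$, not depending on $h$, such that with $R(h):=B+K(0)+\kappa(h)$,

$$\begin{aligned}T(h)&\le V(x-\varepsilon)+R(h)&&\text{for all }h\ge x,\\ T(h)&\ge V(x+\varepsilon)-R(h)&&\text{for all }h\le x.\end{aligned}$$

*Proof.* Let $u:=P\xi$. Since $P\mathbf 1=\mathbf 1$, we have $(I-P)Z=\xi-u$. Thus, at $\tau=\tau_0+h/\sqrt N$,

$$\sqrt N(e_{\tau,i}-e_{\tau,j})=d_{ij}-h(Z_i-Z_j-u_i+u_j).\tag{A.4}$$

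Comparisons within the treated group contribute $m(m+1)/2+\kappa(h)$ to the rank sum. With $w_{ij}:=1-u_i+u_j$, it follows that

$$T(h)=\sum_{i,j}Z_i(1-Z_j)1\{d_{ij}\ge hw_{ij}\}-\frac{mn}2+\kappa(h)+\Big(\frac{m(N+1)}2-\mu\Big).\tag{A.5}$$

The up-ranks of $\tilde b$ sum to $N(N+1)/2$ plus the number of tied unordered pairs, and $\mu$ is $m/N$ times that sum. So the last term of (A.5) is at most $K(0)$ in absolute value.

Set $\delta:=\varepsilon/(|x|+\varepsilon)$. Call $(i,j)$ *exceptional* if $|u_i-u_j|>\delta$, and let $B$ be the number of exceptional pairs. By (A.1) and $\|P\|_F^2=p$,

$$\delta^2\,\mathbb EB\le\mathbb E\sum_{i,j}(u_i-u_j)^2\le2N\,\mathbb E\|P\xi\|^2\le2Np=o(N^{3/2}).$$

Every other pair has $w_{ij}\ge0$ and $|xw_{ij}-x|\le\varepsilon$. For such a pair, $hw_{ij}\ge x-\varepsilon$ whenever $h\ge x$, and $hw_{ij}\le x+\varepsilon$ whenever $h\le x$. Substituting into (A.5) gives both bounds. ∎

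## B Proofs of the main results

### B.1 Proof of Theorems 2.2 and 3.2

By Remark 3.3 it suffices to prove Theorem 3.2. Let $F$ be the distribution function of $\mathcal N(0,(12\theta\mathcal J_b^2)^{-1})$. Let $H_1$ and $H_2$ be the supremum and infimum in (3.1), expressed on the scale $h=\sqrt N(\tau-\tau_0)$.

Fix $x\in\mathbb R$ and $\varepsilon>0$, and take $B$ from Lemma A.2. Away from the crossing points, two tied residuals agree identically, so the pair has $d_{ij}=0$. At all such points $R(h)\le R:=B+2K(0)$, and $R=o_P(N^{3/2})$.

If $V(x-\varepsilon)+R<0$, then Lemma A.2 gives $T(h)<0$ at every non-crossing point $h\ge x$, and so $H_1,H_2\le x$. Likewise, $V(x+\varepsilon)-R>0$ forces $H_1,H_2\ge x$. By Lemma A.1, these two events have probabilities tending to $F(x-\varepsilon)$ and $1-F(x+\varepsilon)$. Letting $\varepsilon\downarrow0$, we obtain

$$\liminf_N\mathbb P(H_1,H_2\le x)\ge F(x),\qquad \liminf_N\mathbb P(H_1,H_2\ge x)\ge1-F(x)$$

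for every $x$. Taking $|x|$ large shows that $H_1$ and $H_2$ are finite with probability tending to one. Their midpoint, $\sqrt N(\hat\tau^R_{\rm adj}-\tau_0)$, satisfies the same two inequalities, so it converges in distribution to $F$. ∎

### B.2 Proof of Theorems 2.1 and 3.1

Again it suffices to treat the adjusted case. When the true effect is $\tau_0-h/\sqrt N$, we have $Y-\tau_0Z=b-hZ/\sqrt N$. The rank sum in Theorem 3.1 is then the same function of $Z$ as $T(h)+\mu$. Recall also that $\mu=m(N+1)/2+o(N^{3/2})$.

Apply Lemma A.2 with $x=h$. By (A.4), a tied treated pair has $d_{ij}=h(u_j-u_i)$, so it is exceptional or has $|d_{ij}|\le\varepsilon$. Hence $\kappa(h)\le B+K(\varepsilon)$. The two lemmas and (A.2) now give

$$\big|N^{-3/2}\big(T(h)-V(0)\big)+\theta\mathcal J_bh\big|\le5\varepsilon\mathcal J_b+o_P(1).$$

As $\varepsilon$ is arbitrary, the left side is $o_P(1)$. The result follows from the limit law of $V(0)$. ∎

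### B.3 Proof of Theorem 2.3

The difference $b_1-b_2$ has density $g(s)=\int f(x+s)f(x)\,dx$. This is continuous because translation is continuous in $L^2$. For fixed $h>0$ it follows that

$$\pi_N:=\mathbb P(|b_1-b_2|<hN^{-1/2})\sim2hN^{-1/2}\int f^2.$$

Let $Q_N$ be the proportion of pairs $i<j$ with $|b_i-b_j|<hN^{-1/2}$, and put $k:=\lfloor N/2\rfloor$. Following Hoeffding (1963, Section 5), write $Q_N$ as the average, over all collections of $k$ disjoint pairs, of the corresponding proportion within the collection. Each such proportion is distributed as $S/k$, where $S\sim\mathrm{Bin}(k,\pi_N)$. By Jensen's inequality,

$$\mathbb E\Big(\frac{Q_N}{\pi_N}-1\Big)^6\le\frac{\mathbb E(S-k\pi_N)^6}{(k\pi_N)^6}=O\big((k\pi_N)^{-3}\big)=O(N^{-3/2}).$$

For the middle estimate, expand the sixth power. A term with nonzero expectation involves at most three distinct centered Bernoulli variables, and each contributes a factor of absolute value at most $\pi_N$.

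The Borel-Cantelli lemma gives $Q_N/\pi_N\to1$ almost surely, whatever the dependence between different $N$. Almost surely, the sum in Assumption 1 equals $N+\binom N2Q_N$ at $h$ and $-\binom N2Q_N$ at $-h$. So the required limit holds almost surely for all rational $h$ simultaneously. It extends to all real $h$ because the sum is non-decreasing in $h$.

Now let $\sigma^2<\infty$. The finite population CLT (Hájek, 1960; Li and Ding, 2017, Theorem 1) gives $\sqrt N(\hat\tau_{\rm dm}-\tau_0)\xrightarrow{d}\mathcal N(0,\sigma^2/\theta)$ provided that

$$N^{-1}\sum_i(b_i-\bar b)^2\to\sigma^2,\qquad N^{-1}\max_i(b_i-\bar b)^2\to0.$$

These conditions, and hence the conditional limit law, hold almost surely along a single i.i.d. sequence and in probability for a general array. Dividing $\sigma^2/\theta$ by the variance in Theorem 2.2 gives the efficiency formula.

The lower bound is due to Hodges and Lehmann (1956), and we recall the argument. The formula is invariant under location and scale, so take $f$ to have mean $0$ and variance $1/5$. For $f_0(x):=\frac34(1-x^2)_+$ we have $\int ff_0\ge\frac35=\int f_0^2$. Thus $\int f^2\ge2\int ff_0-\int f_0^2\ge\frac35$, and the efficiency is at least $12\cdot\frac15\cdot\frac9{25}=\frac{108}{125}$. ∎

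## C Ties and the intercept

### C.1 Crossing points and average ranks

If two treated units have $u_i\ne u_j$, their residuals cross at some $\tau$. At that point no up-rank is smaller than its one-sided limits, and on each side one of these two up-ranks is strictly larger than its limit. So $t(Z,e_\tau)$ has an isolated peak there and is not monotone. This is why we prefer deleting $\mathcal C$ to assuming monotonicity. If $\sup_h\kappa(h)=o_P(N^{3/2})$, the proof in Appendix B.1 also works with no deletion.

With average ranks and $\mu=m(N+1)/2$, no deletion is ever needed. The statistic at a crossing point is then the mean of its one-sided limits, so removing $\mathcal C$ changes neither endpoint in (3.1). Away from $\mathcal C$, the centered statistic differs from $T$ by at most $2K(0)$, which can be absorbed into $R$. Theorem 3.2 therefore holds for average ranks with $\tau$ ranging over all of $\mathbb R$.

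### C.2 The intercept cannot be omitted

Take $\lambda=2/3$, $b_i=(i-\frac{N+1}2)/N$ and $y_i:=\sqrt N b_i$. Let $X$ be the single column $c$ with $c_i:=1\{\cos(\pi y_i)>0\}$. By symmetry $c^\top b=0$. Hence $\tilde b=b$, and Assumption 2 holds with $\mathcal J_b=1$.

Here $PZ=\bar Zc$, where $\bar Z:=c^\top Z/c^\top\mathbf 1=2/3+o_P(1)$. Identity (A.5) holds with $w_{ij}=1-\bar Z(c_i-c_j)$, and its last term is zero. With probability tending to one, all pairs satisfy

$$0<\tfrac32w_{ij}\le\tfrac85-(c_i-c_j).$$

On this event $T(h)\ge V'(8/5)$ for every $h\le3/2$, where $V'$ is defined like $V$ from the differences of $y':=y+c$.

The entries of $y'$ lie in $\sqrt N/2+O(1)$ unit intervals centered at odd integers. All but $O(1)$ of these intervals are filled by two grids of spacing $N^{-1/2}$, and there are $O(N)$ ties. Counting pairs in the same interval and in adjacent intervals gives

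$$\#\{(i,j):0\le y_i'-y_j'<\tfrac85\}\sim\frac{\sqrt N}2\cdot4N\cdot\frac{1+(3/5)^2}2=\frac{34}{25}N^{3/2}.$$

Proposition 2.1 and (A.3) then yield $N^{-3/2}V'(8/5)\xrightarrow{d}\mathcal N(-34\theta/25,\ \theta/12)$. With $F$ as in Appendix B.1,

$$\liminf_N\mathbb P\big(\sqrt N(\hat\tau^R_{\rm adj}-\tau_0)\ge\tfrac32\big)\ge1-F(\tfrac{34}{25})>1-F(\tfrac32).$$

The conclusion of Theorem 3.2 therefore fails for this choice of $X$.
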